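\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}

\title{Neural Bayesian Filtering Is Consistent Uniformly in Time\\ Without Filter Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recursive filter is useful over long episodes only if its errors do not accumulate.
Existing time-uniform guarantees for particle methods obtain this from \emph{filter stability}, the property that the exact filter forgets a wrong initial belief.
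\emph{Neural Bayesian Filtering} (NBF) is known to be consistent over a fixed horizon, given an exact embedding, bounded continuous weights, and a Feller proposal.
We prove that its training objective can replace these assumptions and can also replace stability.
In every stationary system on Polish spaces with an observation density, NBF is consistent uniformly in the horizon if and only if its model error on its own particle sets vanishes.
No mixing, ergodicity, continuity, or bound on the weights is needed.
The equivalence also holds from any initial belief when the state is ergodic and the likelihood is positive.
On finite state spaces, under a moment condition on the weights, the time-averaged squared error is $O(1/n+\epsilon)$ at every horizon, where $n$ is the number of particles and $\epsilon$ is the excess log-loss. This rate is optimal.
The earlier assumptions cannot give such a result: in a stationary two-state system, NBF with an exact embedding drifts to the largest possible error for every $n$.
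\end{abstract}

\section{Introduction}
Estimating a hidden state from a stream of observations is a basic task in tracking, data assimilation, and planning.
A practical filter makes a small error at each step and feeds it into the next, so the central theoretical question is what happens to these errors over time.

The classical answer rests on stability.
If the exact filter forgets its initial belief, it also forgets old approximation errors.
This gives time-uniform bounds for particle filters under strong mixing \citep{delmoral2001,legland2004}, and time-averaged consistency under ergodicity, positivity, continuity, and tightness conditions \citep{vanhandel2009b}.
Stability can fail even for an ergodic chain with finitely many states \citep{kaijser1975,baxendale2004}.

Neural Bayesian Filtering \citep{solinas2025} stores its belief as a learned embedding, and has since been used for planning \citep{solinas2026}.
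Theorem~4.2 of \citet{solinas2025} shows that it is consistent over a fixed horizon.
That theorem assumes an embedding that is exact and continuous at every belief reached, and it makes no use of how the embedding is trained.
The same paper splits the training loss into an entropy, the information lost by the particle set, and a model error.
It leaves open how to bound the lost information.

We show that the model error controls the other errors at every horizon.
A model that fits its own particle sets reports the conditional law of the state given the set.
Such a filter can lose information, but it cannot become confident without evidence.
For any fixed $L$ and large $n$, it is then nearly as accurate as the best function of the last $L$ observations.
In a stationary system, long windows approximate the belief whether or not the filter is stable.

This argument yields (1) a necessary and sufficient condition for consistency of NBF that is uniform in the horizon (Theorem~\ref{thm:main}), (2) time-uniform control of the lost information (Corollary~\ref{cor:bounds}), and (3) the optimal rate on finite state spaces for an arbitrary inexact embedding (Theorem~\ref{thm:rate}).
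We also prove that the condition can be met by a single encoder used at every step.

\section{Background}

\subsection{Bayesian Filtering}
The state space $X$ and observation space $Y$ are Polish.
The policy is fixed and absorbed into the transition kernel $T$.
An episode draws $x_0\sim b_0$, then $x_{t+1}\sim T(\cdot\mid x_t)$, and then $y_{t+1}$ from a density $\mathcal Y(\cdot\mid x_t,x_{t+1})$ with respect to a $\sigma$-finite measure $\lambda$.
Passing to an equivalent measure, we take $\lambda$ to be a probability measure.
Set
\[
K_y(x,dx')=T(dx'\mid x)\,\mathcal Y(y\mid x,x'),\qquad F_y\mu=\frac{\mu K_y}{\mu K_y1},
\]
with $F_y\mu=b_0$ when the ratio is undefined.
For a word $\by=y_{1:L}$, $K_\by$ and $F_\by$ are the compositions.
The belief is $b_t=F_{y_{1:t}}b_0$, and $p_t$ is the law of $x_t$.
A \emph{test function} is a measurable $f:X\to[-1,1]$.
We write $\mu f=\int f\,d\mu$ and $\|\mu\|=\sup_f|\mu f|$.

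\textbf{Particle filters} have a time-uniform theory built on forgetting.
In addition to the results above, \citet{whiteley2013} bounds their asymptotic variance on noncompact spaces under drift conditions.
\textbf{Projection filters}, which replace each posterior by a member of a tractable family, were analysed by \citet{boyen1998} through a contraction of relative entropy that comes from mixing.
Without mixing, the expected relative entropy between two filters is still nonincreasing \citep{clark1999}.
\textbf{Window filters} restart from the invariant law and use only recent observations.
Their accuracy in stationary systems is a classical consequence of martingale convergence, an argument used by \citet{kunita1971}.
NBF keeps no window, but window filters serve as the comparison in our proof.

\subsection{Learned Filters}
\citet{bach2026} train ensemble filters with proper scoring rules.
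They show that, under realizability, the Bayesian filter minimizes the infinite-particle objective.
\citet{sun2016} train a filter on its own rollouts, with either one model per step or one shared model, and bound its loss by the best regression loss on those rollouts.
A model that is optimal for the data it generates is called performatively stable by \citet{perdomo2020}.
Such a model need not be a global optimum, because its inputs may already have lost information.
Our results bound this loss for NBF.

\section{Filtering with Trained Embeddings}
Fix a proposal $\tilde T$ and a finite measurable weight $W\ge0$ with $K_y(x,dx')=W_y(x,x')\,\tilde T(dx'\mid x,y)$.
At step $t$, NBF holds a set $S_t$ and reports $q_t=\mathcal G(\mathcal E(S_t))$.
The encoder $\mathcal E$ and generator $\mathcal G$ form a generative distribution embedding (GDE), and we require only that they be measurable.
Given $y_{t+1}$, NBF draws independently for $i=1,\dots,n$
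\[
z_i\sim q_t,\qquad z_i'\sim\tilde T(\cdot\mid z_i,y_{t+1}),\qquad w_i=W_{y_{t+1}}(z_i,z_i').
\]
The set $S_{t+1}$ records the pairs $(z_i',w_i)$, possibly up to order and a common positive factor in the weights.
It may also record other fixed functions of these particles and of $y_{t+1}$, such as residuals.
The set $S_0$ holds $n$ independent draws from $b_0$ with unit weights.
The self-normalized estimate is $\hat\mu_t=\sum_iw_i\delta_{z_i'}/\sum_iw_i$, taken to be $b_0$ if all weights vanish.
The filter's randomness is independent of the episode, so $b_t$ is also the law of $x_t$ given $\F_t=\sigma(y_{1:t},S_{0:t})$.

Training scores $q_t$ against $x_t$ while holding the sets fixed.
Its target is the \emph{set posterior} $\rho_t$, which depends on whether the model is told the time.
Let $H$ be the horizon.

\paragraph{Shared GDE.}
One GDE is used at every step and $H<\infty$, as in \citet{solinas2025}.
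Let $\tau$ be independent and uniform on $\{0,\dots,H\}$.
The time-averaged log-loss is minimized by $\rho(s)=\Pr(x_\tau\in\cdot\mid S_\tau=s)$.
We set $\rho_t=\rho(S_t)$ and measure errors by $\langle a_t\rangle=\frac1{H+1}\sum_{t=0}^H\E a_t$.

\paragraph{Time-indexed GDE.}
The GDE may depend on $t$, and $H=\infty$ is allowed.
We set $\rho_t=\Pr(x_t\in\cdot\mid S_t)$ and measure errors by $\langle a_t\rangle=\sup_{t\le H}\E a_t$.
In this case $\tau$ denotes any deterministic time.

\medskip
In both cases $\rho_\tau=\E[b_\tau\mid S_\tau]$.
Hence every distribution $r_\tau$ computed from $S_\tau$ satisfies
\begin{equation}\label{eq:pyth}
\E\,\KL(b_\tau\|r_\tau)=\E\,\KL(b_\tau\|\rho_\tau)+\E\,\KL(\rho_\tau\|r_\tau).
\end{equation}
For $r=q$, the two terms on the right are the lost information and the model error of \citet[Proposition~4.1]{solinas2025}.
We write
\[
\epsilon=\langle\KL(\rho_t\|q_t)\rangle
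\]
for the \emph{excess loss}.
It is the amount by which the log-loss could fall if the model were refitted to the sets it currently produces.

\section{Convergence of NBF}
We consider three alternative settings.
\begin{enumerate}
\item[(F)] \emph{Bounded horizon.} The system is arbitrary and $H$ is bounded by a constant.
\item[(S)] \emph{Stationary system.} The initial belief is a law $b_*$ with $b_*T=b_*$. We extend the episode to negative times when convenient.
\item[(E)] \emph{Ergodic state and positive likelihood.} There is a law $b_*$ with $\|\mu T^t-b_*\|\to0$ for every initial law $\mu$. The likelihood is strictly positive and depends on $(x,x')$ only through $x'$. The initial belief is arbitrary.
\end{enumerate}
Setting (S) allows periodic, reducible, and deterministic dynamics, likelihoods with zeros, and unstable filters.

\begin{restatable}[Time-Uniform Consistency]{theorem}{thmmain}\label{thm:main}
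For each $n$, run NBF with $n$ particles, any horizon $H_n$, and any GDE, all of the same kind. Assume (F), (S), or (E).
For shared GDEs, assume also that $H_n\to\infty$ or that $\I(x_t;y_{1:t})<\infty$ for every $t$.
Then the following are equivalent as $n\to\infty$:
\begin{enumerate}
\item[(i)] $\langle|q_tf-\rho_tf|\rangle\to0$ for every test function $f$;
\item[(ii)] $\langle|q_tf-b_tf|\rangle\to0$ for every test function $f$.
\end{enumerate}
Both hold if $\epsilon\to0$, and both imply $\langle|\hat\mu_tf-b_tf|\rangle\to0$ for every test function $f$.
\end{restatable}

There is no restriction on how fast $H_n$ grows or how slowly $\epsilon$ falls.
For time-indexed GDEs with $H_n=\infty$, the last conclusion reads $\sup_{t\ge0}\E|\hat\mu_tf-b_tf|\to0$.
Assumptions (A2) and (A3) of \citet{solinas2025} are not used.
They are replaced by (i), which cannot be weakened because it is necessary.

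\begin{restatable}[Lost Information and Finite-Sample Error]{corollary}{corbounds}\label{cor:bounds}
\leavevmode
\begin{enumerate}
\item[(a)] Assume (S) and $\I(x_0;y_{-\infty:0})<\infty$. Then (i) implies $\langle\KL(b_t\|\rho_t)\rangle\to0$. In particular, $\langle\KL(b_t\|q_t)\rangle\to0$ if and only if $\epsilon\to0$.
\item[(b)] Let $W\le M$, let the GDE be time-indexed, and put $a=n^{-1/2}+\sqrt{2\epsilon}$. In every system, $\E|q_tf-b_tf|\le(8M)^ta$ for $t\le H$. Under (S), for every $L\ge1$ and every horizon,
\[
\sup_{t\le H}\E|q_tf-b_tf|\le(8M)^La+m_L(f),
\]
where $m_L(f)=\big\|\E[f(x_0)\mid y_{-\infty:0}]-\E[f(x_0)\mid y_{1-L:0}]\big\|_{L^2}$ tends to zero as $L\to\infty$.
\end{enumerate}
\end{restatable}

On a finite state space we obtain the Monte Carlo rate.
Among pairs with $\tilde T(x'\mid x,y)>0$, let $W_y^*$ be the largest weight.
Let $\kappa_y$ be its ratio to the smallest positive weight, with $\kappa_y=1$ if there is none.
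We assume the following.
\begin{enumerate}
\item[(W)] \emph{Weight moment.} $\Gamma=\int W_y^*\kappa_y^\gamma\,\lambda(dy)<\infty$ for some $\gamma\in(0,1]$.
\end{enumerate}
This condition is automatic when $Y$ is finite.
It also holds, with $\gamma$ small, for the bootstrap proposal and Gaussian observation densities.

\begin{restatable}[Time-Uniform Rate]{theorem}{thmrate}\label{thm:rate}
Let $|X|=d<\infty$, and assume (W) and either (S) or (E).
There is a constant $C$, depending only on the system and the proposal, such that for every $n$, every finite $H$, and every shared GDE,
\[
\big\langle\|q_t-b_t\|^2+\|\hat\mu_t-b_t\|^2\big\rangle\le C\Big(\frac1n+\epsilon\Big),
\qquad
\big\langle\KL(b_t\|\rho_t)\big\rangle\le C\Big(\frac1n+\epsilon\Big)^{1/2}.
\]
\end{restatable}

For a shared GDE, (i) is a fixed-point condition, since changing the model changes the sets it must fit.
The next result shows that the condition can always be met.

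\begin{restatable}[Attainability]{proposition}{propexist}\label{prop:exist}
Under (F), (S), or (E), and for any horizons $H_n$, there are time-indexed GDEs with finite-dimensional embeddings that satisfy (i).
If the $H_n$ are finite, there are also shared GDEs with these properties.
If $X$ is finite, then for every $n$, finite $H$, and $\eta>0$, some shared GDE with embedding dimension $|X|$ has $\epsilon\le\eta$.
\end{restatable}

All proofs are in Appendix~\ref{app:proofs}.

\section{Examples}
Two systems on $X=\{-1,1\}$ show what can and cannot be improved. In both, $f(x)=x$.

\paragraph{Parity.}
The states $x_1,x_2,\dots$ are independent and uniform, and $y_t=x_{t-1}x_t$.
This is a version of the unstable filter of \citet{kaijser1975} and \citet{baxendale2004}.
We use the locally optimal proposal $x'=xy$, for which all particles have equal weight.

\paragraph{Noisy sign.}
The state starts uniform and changes sign with probability $1/4$.
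The observation has Lebesgue density $1+x'y$ on $[-1/2,1/2]$.
With the bootstrap proposal, (S), (E), and (W) all hold.

\begin{restatable}[Sharpness]{proposition}{propsharp}\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] In the parity system with $b_0$ uniform, the exact embedding $q_t=\hat\mu_t$ satisfies (A1)--(A3) of \citet{solinas2025}, and $\E(\hat\mu_tf-b_tf)^2=1-(1-1/n)^{t+1}$.
\item[(b)] In the parity system with $b_0(1)=3/4$, the time-indexed GDE $q_t=\rho_t$ has $\epsilon=0$, and $\E|q_tf-b_tf|\to1/2$ as $t\to\infty$ for every $n$.
\item[(c)] In the noisy sign system, every GDE has $\E\|q_t-b_t\|^2\ge c/n$ for all $t\ge2$, where $c>0$ is an absolute constant.
\end{enumerate}
\end{restatable}

The system in (a) satisfies (S) and (W).
A well-trained GDE therefore has squared error $O(1/n)$ at every horizon, while the error of the exact embedding tends to one.
Part (b) shows that neither stationarity in (S) nor the likelihood condition in (E) can simply be dropped.
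Part (c) shows that the rate in Theorem~\ref{thm:rate} is optimal in $n$.

\section{Limitations}
Our errors are expectations over episodes and over the filter's draws.
Theorem~4.2 of \citet{solinas2025} is an almost-sure statement for a fixed observation sequence, so it is not a formal special case of ours.
The constants depend on the system, and we make no claim about their growth with dimension.
The optimal rate is proved only on finite state spaces and in time average.

We do not show that gradient descent, or a given architecture, reaches a small model error.
The encoders of Proposition~\ref{prop:exist} may use the individual weights rather than only $\hat\mu_t$.
For a loss other than the log-loss, such as flow matching, condition (i) must be checked separately.
The model error is measured in the system being filtered, so the results do not establish zero-shot transfer.

\section{Conclusion}
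A filter that fits the realized state given its own particle sets does not need the exact filter to forget its mistakes.
For NBF this makes vanishing model error equivalent to time-uniform consistency in stationary systems, and it gives the optimal rate on finite state spaces.
Sharp rates on continuous state spaces remain open.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Consistency}
For sequences of random probability measures indexed by $n$, write $\alpha\simeq\beta$ if $\E|\alpha f-\beta f|\to0$ for every test function $f$.
In each of the three settings,
\begin{equation}\label{eq:unif}
\sup_tp_tg_k\to0\quad\text{whenever test functions $g_k$ decrease pointwise to $0$.}
\end{equation}
Under (F) the supremum is over the finitely many times up to the bound on the horizon.
Under (S) and (E) it is over all $t$, and Eq.~\ref{eq:unif} follows from $\|p_t-b_*\|\to0$.

We first analyse one update without continuity assumptions.
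The weights are truncated as in \citet{chatterjee2018}.

\begin{lemma}[One update]\label{lem:step}
For each $n$, let $x$ have conditional law $\alpha$ given a $\sigma$-field $\mathcal B$, and let $(x',y)$ be one step of the system from $x$.
Let $\beta$ be a $\mathcal B$-measurable distribution, and let $\hat\mu$ be the estimate formed from $y$ and $n$ particles drawn from $\beta$.
Put
\[
e(g)=\int\E|(\alpha-\beta)K_yg|\,\lambda(dy),\qquad
u_M(x)=\iint\one\{W_y(x,x')>M\}\,K_y(x,dx')\,\lambda(dy).
\]
Then for every $M>0$ and test function $f$,
\begin{equation}\label{eq:step}
\E|\hat\mu f-(F_y\alpha)f|\le e(f)+e(1)+2\sqrt{M/n}+4\,\E\beta u_M.
\end{equation}
If $\alpha\simeq\beta$ and the law of $x$ is a mixture of the $p_t$ in Eq.~\ref{eq:unif}, then $\hat\mu\simeq F_y\alpha$.
\end{lemma}
\begin{proof}
Let $B=\frac1n\sum_iw_i\delta_{z_i'}=(B1)\hat\mu$. Then
\[
(\alpha K_y1)\big((F_y\alpha)f-\hat\mu f\big)=(\alpha K_yf-Bf)+(B1-\alpha K_y1)\,\hat\mu f.
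\]
Given $\mathcal B$, the observation has density $\alpha K_y1$.
So the left side of Eq.~\ref{eq:step} is at most $\sum_{g\in\{f,1\}}\int\E|\alpha K_yg-Bg|\,\lambda(dy)$, where $y$ is now a fixed parameter of the particle draw.
Adding and subtracting $\beta K_yg$ bounds each term by $e(g)$ plus a sampling error.

\emph{Sampling error.}
Given $\mathcal B$, $Bg$ is an average of $n$ i.i.d.\ terms with mean $\beta K_yg$.
The part with $w_i\le M$ has standard deviation at most $(M\beta K_y1/n)^{1/2}$, whose $\lambda$-integral is at most $\sqrt{M/n}$ by Jensen's inequality.
The part with $w_i>M$ contributes at most $2\beta u_M$ after integration.
This proves Eq.~\ref{eq:step}.
Now assume the hypotheses of the last claim.
Then $\limsup_n\E\beta u_M\le\sup_tp_tu_M$, which tends to zero as $M\to\infty$ by Eq.~\ref{eq:unif}.

\emph{Propagated error.}
The map $x\mapsto(y\mapsto K_yg(x))$ is measurable into the unit ball of the separable space $L^1(\lambda)$.
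Given $\eta>0$, partition $X$ into Borel sets $A_1,A_2,\dots$ on each of which this map is within $\eta$ of a fixed element of the ball.
For every $k$,
\[
e(g)\le2\eta+\sum_{j\le k}\E|\alpha(A_j)-\beta(A_j)|+\E(\alpha+\beta)\Big(\bigcup_{j>k}A_j\Big).
\]
Hence $\limsup_ne(g)\le2\eta+2\sup_tp_t(\bigcup_{j>k}A_j)$.
Let $k\to\infty$ using Eq.~\ref{eq:unif}, and then let $\eta\to0$.
\end{proof}

The next lemma says that, over a block of fixed length, NBF performs exact inference from the set at the start of the block.
It makes no assumption about how informative that set is.

\begin{lemma}[Tracking over a block]\label{lem:block}
Fix $L$. Let $\tau$ be a deterministic time or, for a shared GDE, the uniform time. It may depend on $n$. Put
\[
\rho^j=\Pr(x_{\tau+j}\in\cdot\mid S_{\tau+j}),\qquad\alpha^j=F_{y_{\tau+1:\tau+j}}\rho^0.
\]
If $q_{\tau+j}\simeq\rho^j$ for $0\le j\le L$, then $q_{\tau+j}\simeq\alpha^j$ for $0\le j\le L$ and $\hat\mu_{\tau+j}\simeq\alpha^j$ for $1\le j\le L$.
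Without this hypothesis, every bounded measurable $\psi$ satisfies
\begin{equation}\label{eq:proj}
\|b_{\tau+L}f-\alpha^Lf\|_{L^2}\le\|b_{\tau+L}f-\psi(y_{\tau+1:\tau+L})\|_{L^2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal B_j=\sigma(S_{\tau:\tau+j},y_{\tau+1:\tau+j})$.
Each new set is drawn from a kernel that depends only on the previous set and the new observation.
When $\tau$ is random, this kernel does not depend on $\tau$ because the GDE is shared.
Bayes' rule therefore gives $\alpha^j=\Pr(x_{\tau+j}\in\cdot\mid\mathcal B_j)=\E[b_{\tau+j}\mid\mathcal B_j]$.
Eq.~\ref{eq:proj} follows because conditional expectation is an orthogonal projection.

We prove the rest by induction. The base case is the hypothesis $q_\tau\simeq\rho^0=\alpha^0$.
If $q_{\tau+j}\simeq\alpha^j$, Lemma~\ref{lem:step} gives $\hat\mu_{\tau+j+1}\simeq\alpha^{j+1}$.
The estimate is a function of the set and $\rho^{j+1}=\E[\alpha^{j+1}\mid S_{\tau+j+1}]$, so Jensen's inequality gives
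\[
\E|\hat\mu_{\tau+j+1}f-\rho^{j+1}f|\le\E|\hat\mu_{\tau+j+1}f-\alpha^{j+1}f|.
\]
By the triangle inequality,
\begin{equation}\label{eq:rec}
\E|q_{\tau+j+1}f-\alpha^{j+1}f|\le\E|q_{\tau+j+1}f-\rho^{j+1}f|+2\,\E|\hat\mu_{\tau+j+1}f-\alpha^{j+1}f|,
\end{equation}
and both terms vanish.
\end{proof}

We will apply Eq.~\ref{eq:proj} to the window filter $\psi_L(\by)=(F_\by b_*)f$.

\begin{lemma}[Windows]\label{lem:window}
Let $m_{s,L}=\|b_{s+L}f-\psi_L(y_{s+1:s+L})\|_{L^2}$ and $\bar m_L=\limsup_sm_{s,L}$.
Under (S), $\sup_sm_{s,L}\le m_L(f)\to0$ as $L\to\infty$. Under (E), $\bar m_L\to0$.
\end{lemma}
\begin{proof}
Under (S), $m_{s,L}$ is the $L^2$ distance between terms $s+L$ and $L$ of the bounded martingale $\E[f(x_0)\mid y_{1-k:0}]$, $k\ge0$.
The claim follows from orthogonality of increments and martingale convergence.

Under (E), let $P$ and $P_*$ be the laws of the observation sequence started from $b_0$ and $b_*$.
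We claim that $P\ll P_*$.
By positivity, the corresponding laws of $(y_{1:k},x_k)$ are equivalent to $\lambda^k\otimes p_k$ and $\lambda^k\otimes b_*$.
The later observations have the same conditional law in both cases.
A $P_*$-null set thus has $P$-probability at most the mass of the $b_*$-singular part of $p_k$.
This is at most $\|p_k-b_*\|$, which tends to zero, and the claim follows.

By the stationary case, $(F_{y_{1:s+L}}b_*)f-\psi_L(y_{s+1:s+L})\to0$ in $P_*$-probability as $L\to\infty$, uniformly in $s$.
By absolute continuity the same holds under $P$.
Finally, the stability theorem of \citet[Theorem~5.2, as stated in his introduction]{vanhandel2009a} says that for an aperiodic positive Harris recurrent state and a positive likelihood, which is (E),
\begin{equation}\label{eq:vh}
\|F_{y_{1:t}}\mu-F_{y_{1:t}}\nu\|\to0\quad\text{almost surely, for all $\mu,\nu$ and every law of $x_0$.}
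\end{equation}
Taking $\mu=b_0$ and $\nu=b_*$ completes the proof.
\end{proof}

For a finite Borel partition $\A$ of $X$, let $\mu^\A$ be the vector of cell probabilities of $\mu$, and let $J(x)$ be the cell containing $x$.

\begin{lemma}[Reduction to a partition]\label{lem:part}
Let $\eta>0$. Suppose that $H$ is fixed and finite and $\I(x_t;y_{1:t})<\infty$ for $t\le H$, or that (S) holds and $\I(x_0;y_{-\infty:0})<\infty$.
There is a finite partition such that each of its finite refinements $\A$ satisfies
\[
\E\,\KL(b_\tau\|\rho_\tau)\le\E\,\KL(b_\tau^\A\|\rho_\tau^\A)+\eta
\]
for every $n$ and every GDE. In the second case the partition does not depend on $H$ or $\tau$.
\end{lemma}
\begin{proof}
Write $x=x_\tau$, $S=S_\tau$, $J=J(x)$, and $U=(\tau,y_{1:\tau})$.
The two expectations are $\I(x;U\mid S)$ and $\I(J;U\mid S)$.
Since $x$ and $S$ are independent given $U$, they differ by
\[
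\I(x;U\mid S,J)\le\I(x;U,S\mid J)=\I(x;U\mid J)=\I(x;U)-\I(J;U).
\]
The right side does not involve the filter.
In the first case $\I(x;U)\le\log(H+1)+\max_{t\le H}\I(x_t;y_{1:t})<\infty$.
The claim follows because $\I(J;U)$ increases under refinement and has supremum $\I(x;U)$ \citep{gray2011}.
In the second case, stationarity gives $\I(x;U\mid J)\le\I(x_0;y_{-\infty:0}\mid J(x_0))$, and the same argument applies to this quantity.
\end{proof}

\thmmain*
\begin{proof}
Pinsker's inequality shows that $\epsilon\to0$ implies (i).
Since $q_\tau f-\rho_\tau f=\E[q_\tau f-b_\tau f\mid S_\tau]$, (ii) implies (i).
Now assume (i).
It suffices to show that every subsequence has a further subsequence along which (ii) and the claim about $\hat\mu$ hold.
Note that $\hat\mu_0\simeq b_0$ by the law of large numbers.

\paragraph{Time-indexed GDE.}
We must show $q_{t_n}\simeq b_{t_n}\simeq\hat\mu_{t_n}$ for arbitrary times $t_n\le H_n$.
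We may assume that $t_n$ is constant or tends to infinity.
If $t_n=t$, apply Lemma~\ref{lem:block} with $\tau=0$ and $L=t$.
The set $S_0$ is independent of the episode, so $\rho^0=b_0$ and $\alpha^t=b_t$.
If $t_n\to\infty$, then (S) or (E) holds.
Fix $L\ge1$ and apply Lemma~\ref{lem:block} with $\tau=t_n-L$ and $\psi=\psi_L$.
This gives $\limsup_n\E|q_{t_n}f-b_{t_n}f|\le\bar m_L$, and the same bound for $\hat\mu_{t_n}$.
Let $L\to\infty$ using Lemma~\ref{lem:window}.

\paragraph{Shared GDE with $H_n\to\infty$.}
Continue the filter past $H_n$ with the same GDE, and fix $L\ge1$.
In the notation of Lemma~\ref{lem:block},
\[
\E|q_{\tau+j}f-\rho^jf|=\sup_{|g|\le1}\E\big[g(S_{\tau+j})\,(q_{\tau+j}f-f(x_{\tau+j}))\big].
\]
Shifting $\tau$ by $j$ changes the expectation of a variable bounded by $2$ by at most $4j/(H_n+1)$.
So (i) gives $q_{\tau+j}\simeq\rho^j$ for all $j\le L$.
Lemma~\ref{lem:block} now yields
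\[
\limsup_n\E|q_{\tau+L}f-b_{\tau+L}f|\le\limsup_n\Big(\frac1{H_n+1}\sum_{s\le H_n}m_{s,L}^2\Big)^{1/2}\le\bar m_L,
\]
and the same bound for $\hat\mu_{\tau+L}$.
Shift back from $\tau+L$ to $\tau$ and let $L\to\infty$.

\paragraph{Shared GDE with $H_n=H$ constant.}
Here the mutual informations are finite by hypothesis.
We first show that $\rho_t\simeq\hat\mu_t$.
Put $\nu_0=b_0$ and $\nu_{t+1}=F_{y_{t+1}}\rho_t$.
Lemma~\ref{lem:step} with $\mathcal B=\sigma(S_\tau)$, $\alpha=\rho_\tau$, and $\beta=q_\tau$ gives $\hat\mu_t\simeq\nu_t$ for every $t\le H$.
The chain rule for relative entropy, applied to the laws of $(x,y,x')$ started from $b_t$ and from $\rho_t$, gives $\E\,\KL(b_{t+1}\|\nu_{t+1})\le\E\,\KL(b_t\|\rho_t)$.
Since $\nu_0=b_0$, averaging yields
\begin{equation}\label{eq:mono}
\E\,\KL(b_\tau\|\nu_\tau)\le\E\,\KL(b_\tau\|\rho_\tau).
\end{equation}

Fix a Borel set $A$ and $\eta\in(0,1/2)$.
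Take a partition $\A$ from Lemma~\ref{lem:part}, with $D$ cells, such that $A$ is a union of cells.
Put $r_t=(1-\eta)\hat\mu_t^\A+\eta/D$.
The logarithm is Lipschitz on $[\eta/D,1]$, so replacing $\hat\mu_t$ by $\nu_t$ in $r_t$ changes $\E\,\KL(b_\tau^\A\|r_\tau)$ by $o(1)$.
Using $-\log(1-\eta)\le2\eta$, then data processing, Eq.~\ref{eq:mono}, and Lemma~\ref{lem:part}, we get
\[
\E\,\KL(b_\tau^\A\|r_\tau)\le\E\,\KL(b_\tau^\A\|\nu_\tau^\A)+2\eta+o(1)\le\E\,\KL(b_\tau^\A\|\rho_\tau^\A)+3\eta+o(1).
\]
The last expectation is at most $\log D$, and $r_\tau$ is a function of $S_\tau$.
Eq.~\ref{eq:pyth} on the partition therefore gives $\E\,\KL(\rho_\tau^\A\|r_\tau)\le3\eta+o(1)$.
By Pinsker's inequality, $\limsup_n\E|\rho_\tau(A)-\hat\mu_\tau(A)|\le\sqrt{6\eta}+\eta$.
Test functions are uniform limits of simple functions, so $\rho_t\simeq\hat\mu_t$ for all $t\le H$.

By (i), $q_t\simeq\hat\mu_t$.
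If $\hat\mu_t\simeq b_t$, then $q_t\simeq b_t$, and Lemma~\ref{lem:step} with $\mathcal B=\F_t$ gives $\hat\mu_{t+1}\simeq b_{t+1}$.
Induction from $t=0$ completes the proof.
\end{proof}

\corbounds*
\begin{proof}
(a) Theorem~\ref{thm:main} applies, since $\I(x_t;y_{1:t})\le\I(x_0;y_{-\infty:0})$.
Take $\A$ from Lemma~\ref{lem:part}.
By (i) and (ii), $\langle\|b_t^\A-\rho_t^\A\|\rangle\to0$.
Since $\rho_\tau=\E[b_\tau\mid S_\tau]$, the quantity $\E\,\KL(b_\tau^\A\|\rho_\tau^\A)$ is the expected entropy of $\rho_\tau^\A$ minus that of $b_\tau^\A$.
Entropy is bounded and uniformly continuous on a finite simplex, so $\limsup_n\langle\KL(b_t\|\rho_t)\rangle\le\eta$ for every $\eta>0$.
The equivalence then follows from Eq.~\ref{eq:pyth}.

(b) In Lemma~\ref{lem:block}, let $d_j=\sup_f\E|q_{\tau+j}f-\alpha^jf|$.
We have $d_0\le a$, $u_M=0$, and $|K_yg|\le M$, so $e(g)\le Md_j$ at step $j$.
Also $M\ge\int K_y1\,d\lambda=1$.
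Eqs.~\ref{eq:step} and~\ref{eq:rec} give
\[
d_{j+1}\le\sqrt{2\epsilon}+4Md_j+4\sqrt{M/n}\le4M(d_j+a),
\]
so $d_j\le(8M)^ja$.
Taking $\tau=0$ proves the first bound, which also covers $t\le L$ in the second.
For $t>L$, take $\tau=t-L$ and use Eq.~\ref{eq:proj} and Lemma~\ref{lem:window}.
\end{proof}

\subsection{Convergence Rate}
In this subsection $|X|=d$ and (W) holds. Note that $\Gamma\ge1$.
We compare the set posterior with a smoothed estimate.
For a set $S$ with largest weight $w_*$, let
\[
r(S)(x)=\frac{w_*+\sum_{i=1}^nw_i\one\{z_i'=x\}}{d\,w_*+\sum_{i=1}^nw_i},
\]
and let $r(S)$ be uniform if $w_*=0$.
The next proof treats the true state as an extra particle, a device familiar from conditional particle filters \citep{andrieu2010}.

\begin{lemma}[Loss in one update]\label{lem:kl}
Let $\rho$ and $q$ be distributions on $X$.
Draw $x\sim\rho$ and one step $(x',y)$ of the system.
Form $S$ and $\hat\mu$ from $y$ and $n$ particles drawn from $q$.
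With $\delta=\gamma^{-1}\big(3\,\KL(\rho\|q)+2d\Gamma/(n+1)\big)$,
\[
\E\,\KL(F_y\rho\|r(S))\le\delta,\qquad\E\|\hat\mu-r(S)\|^2\le8\delta.
\]
\end{lemma}
\begin{proof}
We may assume $k=\KL(\rho\|q)<\infty$.
Put $r=r(S)$, $(z_0,z_0')=(x,x')$, $w_0=W_y(x,x')$, $\Sigma=\sum_{i=0}^nw_i$, and $\bar\mu=\Sigma^{-1}\sum_{i=0}^nw_i\delta_{z_i'}$.
Let $P$ be the joint law of $y$ and the $n+1$ pairs, and let $Q$ be the same law with $x\sim q$.
Then $\KL(P\|Q)=k$, and the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:dv}
\E_Pg\le k+\log\E_Qe^g.
\end{equation}
Let $R$ be the law under which $y\sim\lambda$ and, given $y$, all $n+1$ pairs are drawn i.i.d.\ from $q$ and $\tilde T$.
Then $dQ/dR=w_0$, and $R$ is symmetric in the pairs.
Ratios under $R$ are taken to be zero when their numerator is zero.

Under $P$, the law of $x'$ given $(y,S)$ is $F_y\rho$. The first quantity in the lemma is therefore
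\[
\E_P\log\frac{F_y\rho(x')}{F_yq(x')}+\E_P\log\frac{F_yq(x')}{\bar\mu(x')}+\E_P\log U,\qquad U=\frac{\bar\mu(x')}{r(x')}.
\]
The first term is at most $k$ by the chain rule. For the second, symmetry gives
\[
\E_Q\frac{F_yq(x')}{\bar\mu(x')}=\E_R\frac1{n+1}\sum_{i=0}^n\frac{w_iF_yq(z_i')}{\bar\mu(z_i')}
=\E_R\frac{\Sigma}{n+1}\sum_{v:\,\bar\mu(v)>0}F_yq(v)\le1,
\]
so it is at most $k$ by Eq.~\ref{eq:dv}.

For the third term, let $B=\sum_{i\ge1}w_i$ and $B'=\sum_{i\ge1}w_i\one\{z_i'=x'\}$.
If $w_*=0$ then $U=d$. Otherwise
\[
U=\frac{B'+w_0}{B'+w_*}\cdot\frac{B+dw_*}{B+w_0}.
\]
This is at most $1+dW_y^*/\Sigma$ when $w_0\le w_*$, and at most $d\kappa_y$ when $w_0>w_*$.
In all cases,
\[
U^\gamma\le1+dW_y^*/\Sigma+d\kappa_y^\gamma\one\{w_0>w_*\}.
\]
Under $R$ and given $y$, both $w_0/\Sigma$ and $\one\{w_0>w_*\}$ have mean at most $1/(n+1)$.
Since $w_0\le W_y^*$,
\begin{equation}\label{eq:sym}
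\E_Q\frac{W_y^*}{\Sigma}\le\frac{\Gamma}{n+1},\qquad\E_Q\,\kappa_y^\gamma\one\{w_0>w_*\}\le\frac{\Gamma}{n+1}.
\end{equation}
Eq.~\ref{eq:dv} with $g=\gamma\log U$ bounds the third term by $\gamma^{-1}(k+2d\Gamma/(n+1))$.
Adding the three bounds proves the first claim.

When $w_*>0$, $r$ is a mixture of $\hat\mu$ and the uniform law, with weight $dw_*/(B+dw_*)$ on the latter.
So $g=\frac12\|\hat\mu-r\|\in[0,1]$ satisfies $g\le dW_y^*/\Sigma+\one\{w_0>w_*\}$.
Eqs.~\ref{eq:dv} and~\ref{eq:sym}, with $e^g\le1+2g$, give $\E_Pg\le k+4d\Gamma/(n+1)\le2\delta$.
The second claim follows from $\|\hat\mu-r\|^2\le4g$.
\end{proof}

An unstable filter fails to forget errors in some directions.
The next lemma shows that the error of a set posterior never points in those directions.
For a row vector $h\in\mathbb R^d$, define the seminorms
\[
A_k(h)=\int\|hK_\by\|\,d\lambda^k,\quad
B_k(h)=\int|hK_\by1|\,d\lambda^k,\quad
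N_k(h)=\int\|hK_\by-(hK_\by1)F_\by b_*\|\,d\lambda^k.
\]
They satisfy $B_k(h)\le A_k(h)\le\|h\|$, $N_k(h)\le2\|h\|$, and $A_k\le B_k+N_k$.

\begin{lemma}[Forgetting on the span of the beliefs]\label{lem:span}
Under (S) or (E), there are a subspace $V\subseteq\mathbb R^d$ and an integer $L\ge1$, depending only on the system, such that $b_t,\rho_t\in V$ almost surely for $t\le H$, and $N_L(h)\le\frac12\|h\|$ for all $h\in V$.
\end{lemma}
\begin{proof}
Let $V$ be the span of the topological supports of the laws of $b_0,b_1,\dots$.
Then $b_t\in V$ almost surely, and so is $\rho_\tau=\E[b_\tau\mid S_\tau]$.
Since $V$ has finite dimension, it suffices to show $N_L(v)\to0$ for each $v$ in the support of the law of some $b_s$.
For a distribution $v$, $N_L(v)$ is the mean of $\|F_\by v-F_\by b_*\|$ when the system starts from $v$.
Under (E) this tends to zero by Eq.~\ref{eq:vh}.
Under (S), for every $\eta>0$,
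\[
\Pr(\|b_s-v\|<\eta)\,\big(N_L(v)-2\eta\big)\le\E N_L(b_s)=\E\|b_{s+L}-F_{y_{s+1:s+L}}b_*\|.
\]
The right side tends to zero by Lemma~\ref{lem:window}, applied to the indicator of each state.
The probability is positive, so $\limsup_LN_L(v)\le2\eta$.
\end{proof}

\thmrate*
\begin{proof}
We may assume $\epsilon<\infty$.
Put $\delta=\gamma^{-1}(3\epsilon+2d\Gamma/(n+1))$, run the filter to step $H+1$, and write $r_t=r(S_t)$ and $\nu_{t+1}=F_{y_{t+1}}\rho_t$.
Unmarked sums run over $0\le t\le H$.
Define
\[
\Delta_t=\KL(b_t\|\rho_t)-\E[\KL(b_{t+1}\|\nu_{t+1})\mid\F_t],\qquad G_t=\E\,\KL(b_t\|r_t).
\]
By the chain rule $\Delta_t\ge0$.
These quantities are integrable, since $\E\,\KL(b_\tau\|\rho_\tau)\le\log d$ and $r_t\ge1/(n+d)$.
We show that $\Delta_t$ is $O(\delta)$ on average, and then that this forces the error to be small.

\paragraph{Entropy balance.}
Given $S_\tau$, the state has law $\rho_\tau$ and the particles are drawn from $q_\tau$. Lemma~\ref{lem:kl} gives
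\begin{equation}\label{eq:loss}
\sum\E\,\KL(\nu_{t+1}\|r_{t+1})\le(H+1)\delta.
\end{equation}
The law of $x_{\tau+1}$ given $(S_\tau,y_{\tau+1},S_{\tau+1})$ is $\nu_{\tau+1}$.
So the left side of Eq.~\ref{eq:loss} equals
\[
\sum\E\log\frac{\nu_{t+1}(x_{t+1})}{r_{t+1}(x_{t+1})}
=\sum\big(G_{t+1}-\E\,\KL(b_t\|\rho_t)+\E\Delta_t\big),
\]
where we conditioned each term on $\F_{t+1}$.
By Eq.~\ref{eq:pyth}, $\sum\E\,\KL(b_t\|\rho_t)=\sum G_t-\sum\E\,\KL(\rho_t\|r_t)$.
A binomial count $Z$ with parameters $n$ and $p>0$ has $\E[1/(Z+1)]\le1/((n+1)p)$, so Jensen's inequality gives $G_0\le\log\frac{n+d}{n+1}\le\delta$.
The terms $G_t$ telescope, and we obtain
\begin{equation}\label{eq:balance}
G_{H+1}+\sum\E\Delta_t+\sum\E\,\KL(\rho_t\|r_t)\le(H+2)\delta.
\end{equation}
Define $\rho_{H+1}=r_{H+1}$, $h_t=b_t-\rho_t$, and
\[
\xi_t=\sqrt{2\Delta_t}+\E\big[\|\rho_{t+1}-\nu_{t+1}\|\,\big|\,\F_t\big].
\]
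Comparing both $\rho_{t+1}$ and $\nu_{t+1}$ with $r_{t+1}$, Pinsker's inequality and Eqs.~\ref{eq:loss} and~\ref{eq:balance} give an absolute constant $c_1$ with
\begin{equation}\label{eq:xi}
\E\|h_{H+1}\|^2+\sum\E\xi_t^2\le c_1(H+1)\delta.
\end{equation}

\paragraph{One step.}
Condition on $\F_t$, and compare the laws of $(x,y,x')$ started from $b_t$ and from $\rho_t$.
Their relative entropy is $\KL(b_t\|\rho_t)$ and their distance is $\|h_t\|$.
By the chain rule, $\Delta_t$ is the relative entropy between the two laws of $y$, plus the mean relative entropy between the two conditional laws of $x$ given $(y,x')$.
The two laws of $(y,x')$ are at distance $A_1(h_t)$.
Applying Pinsker's inequality to each part of $\Delta_t$ gives
\begin{equation}\label{eq:two}
B_1(h_t)\le\sqrt{2\Delta_t},\qquad\|h_t\|\le A_1(h_t)+\sqrt{2\Delta_t}.
\end{equation}
Next,
\[
h_tK_y=(b_tK_y1)\,(F_yb_t-F_y\rho_t)+(h_tK_y1)\,F_y\rho_t,
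\]
and $b_tK_y1$ is the density of $y_{t+1}$ given $\F_t$.
With the first part of Eq.~\ref{eq:two}, this shows that every seminorm $N\le\|\cdot\|$ satisfies
\begin{equation}\label{eq:semi}
\Big|\int N(h_tK_y)\,\lambda(dy)-\E[N(h_{t+1})\mid\F_t]\Big|\le\xi_t.
\end{equation}

\paragraph{Several steps.}
For $t+k\le H+1$, let $\Xi_{t,k}=\sum_{j<k}\E[\xi_{t+j}\mid\F_t]$.
We have $A_{j+1}(h)=\int A_j(hK_y)\,\lambda(dy)$, and likewise for $B_j$.
Also $A_0=\|\cdot\|$ and $B_0(h_{t+k})=0$.
Iterating Eq.~\ref{eq:semi} therefore gives
\begin{equation}\label{eq:fwd}
B_k(h_t)\le\Xi_{t,k},\qquad\E\big[\|h_{t+k}\|\,\big|\,\F_t\big]\le A_k(h_t)+\Xi_{t,k}.
\end{equation}
The second part of Eq.~\ref{eq:two} and Eq.~\ref{eq:semi} give $\|h_t\|\le\E[\|h_{t+1}\|\mid\F_t]+2\xi_t$, and hence
\begin{equation}\label{eq:bwd}
\|h_t\|\le\E\big[\|h_{t+k}\|\,\big|\,\F_t\big]+2\,\Xi_{t,k}.
\end{equation}
Take $L$ from Lemma~\ref{lem:span}.
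If $t+L\le H+1$, then $h_t\in V$, and Eqs.~\ref{eq:fwd} and~\ref{eq:bwd} give
\[
\|h_t\|\le A_L(h_t)+3\,\Xi_{t,L}\le N_L(h_t)+4\,\Xi_{t,L}\le\tfrac12\|h_t\|+4\,\Xi_{t,L}.
\]
Thus $\|h_t\|\le8\,\Xi_{t,L}$.
For the fewer than $L$ remaining times, use Eq.~\ref{eq:bwd} with $k=H+1-t$.
Since $\E\,\Xi_{t,k}^2\le k\sum_{j<k}\E\xi_{t+j}^2$, squaring and summing yields
\[
\sum\E\|h_t\|^2\le64L^2\sum\E\xi_t^2+2L\,\E\|h_{H+1}\|^2\le64c_1L^2(H+1)\delta.
\]

\paragraph{The stated bounds.}
For $q_t$, combine the last display with $\langle\|q_t-\rho_t\|^2\rangle\le2\epsilon$.
For $\hat\mu_t$, use $\|\hat\mu_t-b_t\|\le\|\hat\mu_t-r_t\|+\|r_t-\rho_t\|+\|h_t\|$.
The first term has average mean square $O(\delta)$ by Lemma~\ref{lem:kl} and $\|\hat\mu_0-r_0\|\le2d/(n+d)$.
The second does by Eq.~\ref{eq:balance}.

Finally, if $Z\ge0$ has mean $m>0$ and variance $v$, Jensen's inequality gives $\E[Z\log(Z/m)]\le m\log(1+v/m^2)\le\sqrt v$.
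Apply this to each coordinate of $b_\tau$ given $S_\tau$.
The Cauchy--Schwarz inequality then gives $\E\,\KL(b_\tau\|\rho_\tau)\le(d\,\E\|h_\tau\|^2)^{1/2}$.
\end{proof}

\subsection{Attainability and Sharpness}

\propexist*
\begin{proof}
Let $p=\sum_t2^{-t-1}p_t$, and let $\A=\{A_1,\dots,A_D\}$ be a partition into nonempty Borel sets.
Let $\omega_j=p(\cdot\mid A_j)$, or any law on $A_j$ if $p(A_j)=0$.
We use the generator $\mathcal G(\theta)=\sum_j\theta_j\omega_j$ on the simplex.
It draws a label $c_i\sim\theta$ and then $z_i\sim\omega_{c_i}$.
We claim that, for every $\eta>0$, some encoder achieves
\begin{equation}\label{eq:fix}
\langle\KL(\rho_t^\A\|q_t^\A)\rangle\le\eta.
\end{equation}
For finite $X$, the partition into singletons then proves the last assertion.
In general, take $\eta=1/n$ and refining partitions $\A_n$ that generate the Borel sets.
Let $f_n$ equal $\omega_jf$ on each cell $A_j$ of $\A_n$.
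Then $q_tf=q_tf_n$, and $f_n\to f$ $p$-almost everywhere by martingale convergence.
So $\langle|q_tf-\rho_tf|\rangle\le\sqrt{2/n}+\sup_tp_t|f-f_n|$.
This vanishes by Eq.~\ref{eq:unif}, applied to $\frac12\sup_{m\ge n}|f-f_m|$ off a $p$-null set, and (i) follows.

In the time-indexed case, the law of $(x_t,S_t)$ depends only on earlier encoders.
We can thus set $\mathcal E_t(S_t)=\rho_t^\A$ recursively, as in forward training \citep{sun2016}.
The same choice handles a shared GDE with $H=0$.
For $H\ge1$ we use a fixed-point argument.

\emph{Candidate laws.}
Let $\bar p=H^{-1}\sum_{t<H}p_t$, and let $\mathcal C$ be the set of kernels $u(c\mid x)$ from $X$ to $\{1,\dots,D\}^n$.
It is convex, and it is compact and metrizable in the weak topology of $L^2(\bar p)^{D^n}$.
For $u\in\mathcal C$, define a law $\Lambda_u$ on pairs consisting of a cell and a set.
With probability $1/(H+1)$, output $(J(x_0),S_0)$.
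Otherwise draw $x\sim\bar p$, labels $c\sim u(\cdot\mid x)$, and a step $(x',y)$ from $x$.
Form $S$ from $y$ and particles with labels $c$, and output $(J(x'),S)$.

In this second branch, $(c,y,J(x'))$ has density $\int u(c\mid x)K_y(x,A_j)\,\bar p(dx)$.
For almost every $y$, this is weakly continuous in $u$, because $u$ is bounded and $K_y1\in L^1(\bar p)$.
By Scheff\'e's lemma, $u\mapsto\Lambda_u$ is continuous in total variation.
Let $m$ be $D^n$ times the set marginal of $\Lambda_u$ for the uniform kernel.
The set marginal of every $\Lambda_u$ is at most $m$.
Let $\ell_j^u$ be the $m$-density of $\Lambda_u(\{j\}\times\cdot)$, put $\ell^u=\sum_j\ell_j^u$ and $a=\eta D^{-n}$, and define the encoder
\[
\theta_j^u(S)=\frac{\ell_j^u(S)+a/D}{\ell^u(S)+a}.
\]
The map $u\mapsto\theta^u$ is continuous into $L^1(m)$.

\emph{Fixed point.}
Run NBF with $\theta^u$.
Let $\Psi(u)\in\mathcal C$ be the conditional law of the labels drawn from $q_t$ given $x_t$, for $t$ uniform on $\{0,\dots,H-1\}$.
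In this run $(J(x_\tau),S_\tau)$ has law $\Lambda_{\Psi(u)}$, so the laws of $S_0,\dots,S_H$ sum to at most $(H+1)m$.
The runs for $u$ and $u'$ can therefore be coupled to agree except with probability at most $n(H+1)\int\|\theta^u-\theta^{u'}\|\,dm$.
Hence $\Psi$ does not depend on the versions of the densities and is continuous.
By the Schauder--Tychonoff theorem it has a fixed point $u$.
At this point $\rho(S)(A_j)=\ell_j^u(S)/\ell^u(S)$, so
\[
\langle\KL(\rho_t^\A\|q_t^\A)\rangle\le\int\ell^u\log(1+a/\ell^u)\,dm\le aD^n=\eta.\qedhere
\]
\end{proof}

\propsharp*
\begin{proof}
In the parity system the observations are independent, uniform, and independent of $x_0$.
Moreover $x_t=x_0s_t$, where $s_t=y_1\cdots y_t$.

(a) The spaces are finite, the plug-in map is the identity, and the weights are a positive constant on the support of the proposal.
So (A1)--(A3) hold.
We have $b_tf=0$.
With $v_t=\hat\mu_tf$, the variable $y_{t+1}v_{t+1}$ is an average of $n$ conditionally independent signs with mean $v_t$.
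Thus $\E[1-v_{t+1}^2]=(1-1/n)\,\E[1-v_t^2]$, and $\E v_0^2=1/n$.

(b) Now $b_tf=s_t/2$ and $q_tf=v_t/2$, where $v_t=\E[s_t\mid S_t]$.
Each state has mass at least $1/4$ under $q_t$.
The particles $Z=z_{1:n}$ can therefore be drawn by tossing an independent coin.
With probability $2^{-n}$ they are uniform, and otherwise they come from a law that depends only on $S_t$.
For $t\ge1$ we have $\E s_t=0$, so conditioning on the coin as well as on $Z$ gives $\E[\E[s_t\mid Z]^2]\le(1-2^{-n})\,\E v_t^2$.
The set $S_{t+1}$ is a function of $(Z,y_{t+1})$, and $\E[s_{t+1}\mid Z,y_{t+1}]=y_{t+1}\E[s_t\mid Z]$.
Hence $\E v_{t+1}^2\le(1-2^{-n})\,\E v_t^2$, and $\frac12\E|v_t-s_t|\to\frac12$.

(c) The posterior mean $v_t=b_tf$ satisfies $v_t=\phi(v_{t-1}/2,y_t)$, where $\phi(a,y)=(a+y)/(1+ay)$.
Both partial derivatives of $\phi$ are at least $12/25$ on $[-1/2,1/2]^2$, so $\partial v_t/\partial y_{t-1}\ge\frac12(12/25)^2$.
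Given the other observations up to time $t$, the density of $y_{t-1}$ is at most $3/2$.
The density of $v_t$ given $y_t$ is therefore at most $14$, and its conditional differential entropy satisfies $\mathrm h(v_t\mid y_t)\ge-\log14$.

Let $Z$ be the $n$ particles drawn from $q_{t-1}$.
The Krichevsky--Trofimov law $Q_n$ on $\{-1,1\}^n$ satisfies $q^{\otimes n}\le2\sqrt n\,Q_n$ for every $q$ \citep{willems1995}.
Given $(v_t,y_t)$, the law of $Z$ is a mixture of such products, so $\I(v_t;Z\mid y_t)\le\log(2\sqrt n)$.
The output $q_t$ is a function of $Z$, $y_t$, and independent randomness.
Since the Gaussian maximizes entropy at a given variance,
\[
\E\|q_t-b_t\|^2=\E(q_tf-v_t)^2\ge\frac{e^{2\mathrm h(v_t\mid Z,y_t)}}{2\pi e}\ge\frac1{2\pi e\cdot784\,n}.\qedhere
\]
\end{proof}

\end{document}
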